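\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Int}{Int}

\title[Early vaccination for a state constrained SIR epidemic]{Optimality of early vaccination for an SIR epidemic\\ with an ICU constraint: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Della Rossa, Freddi and Goreac characterized the optimal vaccination of an SIR epidemic with a bounded vaccination rate, a nonzero linear cost and an ICU (intensive care unit) bound on the infected population. For positive viable initial data, and a horizon long enough to reach herd immunity, every optimal control vaccinates at the maximal rate up to a switching time and not at all afterwards. Their proof uses a state-constrained version of Pontryagin's principle. We give a short proof of the whole theorem whose only tool, beyond calculus, is Gr\"onwall's inequality. With the cumulative prevalence as independent variable, one sees that spending the same vaccination effort earlier preserves the constraint and strictly lowers the cumulative prevalence. The argument applies directly on the infinite horizon, where it shows that every optimal control has the same form.
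\end{abstract}

\maketitle

\section{Introduction}

When an epidemic threatens to exceed hospital capacity, it is natural to expect that vaccination should be carried out as early as possible. This paper turns that expectation into a direct proof of the structure of the optimal strategies.

For the SIR model of Kermack and McKendrick (\cite{KM}) without state constraints, optimal vaccination has a long history (\cite{MW,Behncke,HD}). Bounds on the infected population, which model the ICU capacity, have been studied for non-pharmaceutical controls (\cite{MSW,AFG}) and, by Della Rossa, Freddi and Goreac (\cite{DFG}), for vaccination. The model in \cite{DFG} is
\begin{equation}\label{eq:SIR}
\begin{cases}
s'=-\beta si-vs,\\
i'=\beta si-\gamma i,\\
s(0)=s_0,\quad i(0)=i_0,
\end{cases}
\end{equation}
where $s$ and $i$ are the susceptible and infectious fractions and $v(t)\in[0,v_M]$ is the vaccination rate. Given $T\in(0,\infty]$, problem $\cP^T$ is to minimize
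\[
J^T(v)=\int_0^T\big(\lambda_v v(t)+\lambda_i i(t)\big)\,dt
\]
over the measurable controls for which $i\le i_M$ on $[0,T)$. We assume throughout that
\begin{equation}\label{eq:data}
\beta,\gamma,v_M,i_M,s_0,i_0>0,\quad s_0+i_0\le1,\quad
\lambda_v,\lambda_i\ge0,\quad(\lambda_v,\lambda_i)\ne(0,0).
\end{equation}

The main theorem of that paper, \cite[Theorem 4.8]{DFG}, concerns viable initial data and finite horizons within which every control reaches herd immunity. It states that the optimal controls equal $v_M$ up to a switching time and $0$ afterwards. It also locates the switching point, and gives uniqueness and a feedback law when $\lambda_i=0$. The proof uses Pontryagin's principle with a measure multiplier and costates of bounded variation, followed by a sign analysis of the switching function in the normal and abnormal cases. A $\Gamma$-convergence argument then produces an optimal control of the same form for $T=\infty$ (\cite[Theorem 5.7]{DFG}).

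We prove both theorems by a rearrangement. A control $v$ is replaced by the control $v_M1_{[0,\tau)}$ with the same integral, so that the vaccination cost does not change. The two epidemics are then compared at the instants at which their cumulative prevalences $\int_0^t i$ are equal. The rearranged epidemic reaches each of its levels no earlier than the original one, and with no more infectious individuals. The first fact takes care of the cost and the second of the constraint. No multipliers are needed, and existence reduces to minimizing a function of one real variable.

The comparison has close antecedents. That greater vaccination effort reduces the total number of infections was proved, for multi-group models, by Penn and Donnelly (\cite{PD}). The advantage of using a limited supply early is studied in \cite{HD} and, by comparison principles for an age-structured model, in \cite{ADP}. The nearest method is that of Chikina and Pegden (\cite[Section 3]{CP}). For a model with variable transmission rate and no vaccination, they write time and prevalence as functions of $1-s$ and apply the classical comparison theorem for quasimonotone systems. We use the same device with the variable $\int_0^t i$, whose role in the uncontrolled model goes back to \cite{KM}. In this variable the control enters only through its primitive, which is what allows the rearrangement. Our contribution is the resulting strict comparison and the derivation from it of the theorems of \cite{DFG}. None of the cited results is used in the proofs.

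Section~\ref{sec:comparison} contains the comparison lemma, and Section~\ref{sec:viability} applies it to the constraint. The finite horizon is treated in Section~\ref{sec:finite} (Theorem~\ref{thm:main}) and the infinite horizon in Section~\ref{sec:infinite} (Theorem~\ref{thm:infinite}).

\textbf{Notation}. We write $\R_+:=[0,\infty)$ and $a^+:=\max\{a,0\}$, and use $\equiv$ for equality almost everywhere. Interiors and boundaries are taken in $\R^2$. We set
\[
\rho:=\frac\gamma\beta,\qquad \bT:=\{(s,i)\in\R_+^2\mid s+i\le1\},\qquad \cV:=L^\infty(\R_+;[0,v_M]).
\]
Controls on a finite horizon are extended by zero. The solution to \eqref{eq:SIR} with control $v$ is $x^v=(s^v,i^v)$, and the superscript is dropped when $v$ is clear. Statements of \cite{DFG} are numbered as in the arXiv version.

\section{Comparison of epidemic trajectories}\label{sec:comparison}

For $v\in\cV$, we define the \emph{cumulative effort} and the \emph{cumulative prevalence} by
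\[
V(t):=\int_0^t v(\xi)\,d\xi,\qquad y^v(t):=\int_0^t i^v(\xi)\,d\xi.
\]
Each equation in \eqref{eq:SIR} is linear and homogeneous in its own unknown. Hence $s$ and $i$ stay positive, and
\begin{equation}\label{eq:s}
s^v(t)=s_0\,e^{-\beta y^v(t)-V(t)}.
\end{equation}
Since $(s+i)'\le-\gamma i<0$, the solution is global, lies in $\Int(\bT)$ for $t>0$, and satisfies $y^v\le1/\gamma$. As $s$ is strictly decreasing and $i'=\beta(s-\rho)i$, the function $i$ increases up to the \emph{peak time}
\[
t_\rho^v:=\inf\{t\ge0\mid s^v(t)\le\rho\}
\]
and decreases afterwards. In particular $i_0t_\rho^v\le1/\gamma$, so that
\[
\bar t:=\sup_{v\in\cV}t_\rho^v<\infty.
\]

\begin{lemma}[comparison]\label{lem:comparison}
Let $v,w\in\cV$ have cumulative efforts $V\le W$ on $\R_+$, and consider the nonnegative, nondecreasing function
\[
\delta(t):=\int_0^t\beta s^wi^w\big(e^{W-V}-1\big)\,d\xi.
\]
For every $t\ge0$ there exists $\sigma\in[0,t]$ such that
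\begin{equation}\label{eq:comparison}
y^w(t)=y^v(\sigma)\qquad\text{and}\qquad i^w(t)\le i^v(\sigma)-\delta(t).
\end{equation}
If $v\not\equiv w$ on $[0,t]$, then $\delta(t)>0$ and $\sigma<t$, and thus $y^w(t)<y^v(t)$.
\end{lemma}

\begin{proof}
Fix $t$ and let $Y:=\min\{y^v(t),y^w(t)\}$. For $y\in[0,Y]$, let $\theta_v(y)\in[0,t]$ be the time at which $y^v$ takes the value $y$, and put $j_v(y):=i^v(\theta_v(y))$. By \eqref{eq:SIR} and \eqref{eq:s},
\[
\theta_v'=\frac1{j_v},\qquad j_v'=\beta s_0\,e^{-\beta y-V(\theta_v)}-\gamma.
\]
Define $\theta_w$ and $j_w$ in the same way. The differences $a:=\theta_v-\theta_w$ and $b:=j_w-j_v$ vanish at $y=0$ and satisfy
\begin{equation}\label{eq:ab}
a'=\frac{b}{j_vj_w},\qquad
b'=\beta s_0\,e^{-\beta y}\big(e^{-W(\theta_w)}-e^{-V(\theta_v)}\big).
\end{equation}
The product $j_vj_w$ has a positive minimum on $[0,Y]$. Moreover $e^{-W}\le e^{-V}$, and $e^{-V}$ is nonincreasing and Lipschitz. Hence $a'\le Lb^+$ and $b'\le La^+$ for some constant $L>0$, so that
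\[
a^+(y)+b^+(y)\le L\int_0^y(a^++b^+)\,dz.
\]
By Gr\"onwall's inequality, $a\le0$ and $b\le0$ on $[0,Y]$.

Thus $\theta_v(Y)\le\theta_w(Y)\le t$. One of these two times equals $t$ by the choice of $Y$, so $\theta_w(Y)=t$. With $\sigma:=\theta_v(Y)$ we obtain $y^w(t)=Y=y^v(\sigma)$. Integrating the second equation in \eqref{eq:ab} and using $\theta_v\le\theta_w$, we get
\[
i^v(\sigma)-i^w(t)=-b(Y)\ge\int_0^Y\beta s_0\,e^{-\beta y}\big(e^{-V(\theta_w)}-e^{-W(\theta_w)}\big)\,dy=\delta(t),
\]
where the last equality follows from \eqref{eq:s} and the substitution $y=y^w(\xi)$.

If $v\not\equiv w$ on $[0,t]$, then $W>V$ on some open subinterval, and $\delta(t)>0$. The continuous function $b\le0$ is then negative at $Y$, and the first equation in \eqref{eq:ab} gives $\sigma-t=a(Y)<0$.
\end{proof}

\section{Viability analysis and rearrangement of controls}\label{sec:viability}

We use the classical expression for the future peak of an uncontrolled epidemic, namely the $C^1$ function
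\[
P(s,i):=\begin{cases}
i&\text{if }s\le\rho,\\
i+s-\rho-\rho\log(s/\rho)&\text{if }s>\rho.
\end{cases}
\]
It satisfies $P(s,i)\ge i$ and, almost everywhere along any trajectory,
\begin{equation}\label{eq:P}
\frac{d}{dt}P(s,i)=-v\,(s-\rho)^+-\beta i\,(\rho-s)^+\le0.
\end{equation}

\begin{defn}
A control $v\in\cV$ is \emph{feasible} if $i^v\le i_M$ on $\R_+$. The \emph{viable set} $B$ consists of the initial states in $\bT$ that admit a feasible control. The \emph{safe set} is
\[
A:=\{x\in\bT\mid P(x)\le i_M\}.
\]
A feasible control $v$, whose trajectory necessarily stays in $B$, has the \emph{feedback representation} if, for almost every $t$,
\begin{equation}\label{eq:feedback}
v(t)=\begin{cases}
v_M&\text{if }x^v(t)\in B\setminus A,\\
0&\text{if }x^v(t)\in A.
\end{cases}
\end{equation}
\end{defn}

These are the sets $A$ and $B$ of \cite[Theorem 3.5]{DFG}; see also Remark~\ref{rem:B}.

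For $\tau\in[0,\infty]$, let $u_\tau:=v_M1_{[0,\tau)}$. The \emph{rearrangement} of $v\in\cV$ is $u_{\tau(v)}$, where
\[
\tau(v):=\frac1{v_M}\int_0^\infty v\,dt.
\]
Its cumulative effort is $v_M\min\{t,\tau(v)\}\ge V(t)$, so Lemma~\ref{lem:comparison} applies with $w=u_{\tau(v)}$. Finally, we set
\[
p(\tau):=P\big(x^{u_\infty}(\tau)\big),\qquad t_A:=\inf\{\tau\ge0\mid p(\tau)\le i_M\}.
\]
By \eqref{eq:P}, the continuous function $p$ is strictly decreasing. The number $t_A$ is the time needed to reach $A$ under maximal vaccination.

\begin{prop}\label{prop:feasible}
Let $(s_0,i_0)\in B$. Then
\begin{enumerate}[leftmargin=*]
\item $t_A\le\bar t$, and $u_\tau$ is feasible if and only if $\tau\ge t_A$;
\item $u_{t_A}$ has the feedback representation \eqref{eq:feedback};
\item every feasible $v$ satisfies $\tau(v)\ge t_A$, with equality only if $v\equiv u_{t_A}$.
\end{enumerate}
\end{prop}

\begin{proof}
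\emph{(1)} Some control is feasible, so $u_\infty$ is feasible by \eqref{eq:comparison}. At its peak time we have $p=i^{u_\infty}\le i_M$, whence $t_A\le\bar t$. Now let $\tau<\infty$. The trajectory of $u_\tau$ coincides with that of $u_\infty$ on $[0,\tau]$, and
\begin{equation}\label{eq:peak}
\max_{t\ge\tau}i^{u_\tau}(t)=p(\tau).
\end{equation}
Indeed, \eqref{eq:P} gives $i\le P\le p(\tau)$ for $t\ge\tau$. It also shows that $P$ remains equal to $p(\tau)$ until the first time $t\ge\tau$ at which $s\le\rho$, and at that time $i=P$. Therefore $u_\tau$ is feasible exactly when $p(\tau)\le i_M$, that is, when $\tau\ge t_A$.

\emph{(2)} The trajectory of $u_{t_A}$ lies outside $A$ before $t_A$, and by \eqref{eq:P} it lies in $A$ from $t_A$ on.

\emph{(3)} By \eqref{eq:comparison} the rearrangement of $v$ is feasible, so $\tau(v)\ge t_A$. Suppose that $\tau(v)=t_A$ and $v\not\equiv u_{t_A}$. Since the two controls have the same finite integral, $t_A>0$ and they differ already on $[0,t_A]$. Lemma~\ref{lem:comparison} and \eqref{eq:peak} then give $p(t_A)\le i_M-\delta(t_A)<i_M$. As $p$ is continuous and $t_A>0$, this contradicts the definition of $t_A$.
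\end{proof}

\begin{remark}\label{rem:B}
We do not need the explicit description of $B$ given in \cite{DFG}, but it follows at once. As seen above, $(s_0,i_0)\in B$ if and only if $u_\infty$ is feasible. By \eqref{eq:P}, the quantity $P+\frac{v_M}{\beta}\log i$ is constant along $x^{u_\infty}$ up to the peak time, when $P=i$. Since $i+\frac{v_M}{\beta}\log i$ is strictly increasing in $i$, the peak is at most $i_M$ if and only if $P(s_0,i_0)+\frac{v_M}{\beta}\log(i_0/i_M)\le i_M$.
\end{remark}

\section{Optimality via rearrangement on a finite horizon}\label{sec:finite}

In this section the horizon is as in \cite[Assumption 4.2]{DFG}.

\begin{assumption}\label{ass:T}
The final time satisfies $\bar t<T<\infty$.
\end{assumption}

Every trajectory then peaks before $T$. The controls allowed in $\cP^T$ are therefore exactly the feasible controls that vanish after $T$. The next statement is \cite[Theorem 4.8]{DFG}, together with existence.

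\begin{theorem}[structure of the optimal controls]\label{thm:main}
Assume \eqref{eq:data}, $(s_0,i_0)\in B$ and Assumption~\ref{ass:T}. Then $\cP^T$ has an optimal control, and every optimal control $v$, with trajectory $x=(s,i)$, has the following properties.
\begin{enumerate}[label=(\Alph*),leftmargin=*]
\item There is a switching time $t_\star\in[0,T]$ such that $v\equiv v_M$ on $(0,t_\star)$ and $v\equiv0$ on $(t_\star,T)$. One has $t_\star=T$ exactly when $\lambda_v=0$.
\item If $\lambda_i=0$, then $v$ is the only optimal control, and it has the feedback representation \eqref{eq:feedback}.
\item The point $x(t_\star)$ belongs to $A$. If it lies on $\partial A$, then $v$ has the feedback representation \eqref{eq:feedback}. If it lies in $\Int(A)$, then $i(t)<i_M$ for all $t\ge t_\star$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $v$ be any control allowed in $\cP^T$, and let $\tau:=\tau(v)$. By Proposition~\ref{prop:feasible}, $\tau\in[t_A,T]$ and $u_\tau$ is allowed as well. By Lemma~\ref{lem:comparison},
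\begin{equation}\label{eq:gain}
J^T(v)-J^T(u_\tau)=\lambda_i\big(y^v(T)-y^{u_\tau}(T)\big)\ge0,
\end{equation}
with strict inequality if $\lambda_i>0$ and $v\not\equiv u_\tau$. The map $\tau\mapsto J^T(u_\tau)$ is continuous, by continuous dependence of solutions on the data. Any of its minimum points on $[t_A,T]$ thus gives an optimal control. From now on, let $v$ be optimal.

Let us prove \emph{(B)}. If $\lambda_i=0$, the cost of a control is the positive constant $\lambda_vv_M$ times its value of $\tau$. By Proposition~\ref{prop:feasible}, the only optimal control is $u_{t_A}$, and it satisfies \eqref{eq:feedback}.

Let us prove \emph{(A)}. We have $v\equiv u_{t_\star}$ for some $t_\star\in[t_A,T]$, by the previous step if $\lambda_i=0$ and by the strict form of \eqref{eq:gain} if $\lambda_i>0$. If $\lambda_v=0$, then $J^T(v)=\lambda_iy^v(T)$ with $\lambda_i>0$, and Lemma~\ref{lem:comparison} with $w=u_T$ forces $t_\star=T$. If $\lambda_v>0$, take $0<\eps<T-t_A$, which is possible because $t_A\le\bar t<T$. The control $u_{T-\eps}$ is feasible, and its trajectory agrees with that of $u_T$ up to time $T-\eps$. Since $-\gamma\le i'\le\beta$ along both,
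\[
J^T(u_{T-\eps})-J^T(u_T)\le-\lambda_vv_M\,\eps+\lambda_i(\beta+\gamma)\,\eps^2.
\]
This is negative for small $\eps$, so $t_\star<T$.

Let us prove \emph{(C)}. Since $t_\star\ge t_A$, we have $P(x(t_\star))=p(t_\star)\le i_M$, that is, $x(t_\star)\in A$. If $t_\star>t_A$, then $p(t_\star)<i_M$ and $x(t_\star)\in\Int(\bT)$, so $x(t_\star)\in\Int(A)$. Hence $x(t_\star)\in\partial A$ implies $t_\star=t_A$, and \eqref{eq:feedback} holds by Proposition~\ref{prop:feasible}. Finally, if $x(t_\star)\in\Int(A)$, then $p(t_\star)<i_M$ because $P$ is strictly increasing in $i$. By \eqref{eq:peak}, $i(t)<i_M$ for all $t\ge t_\star$.
\end{proof}

\begin{remark}
The conditions $s_0,i_0,v_M>0$ in \eqref{eq:data} exclude only degenerate cases, in which \emph{(A)} does not hold as stated. If $s_0i_0=0$, then $i$ does not depend on $v$, and for $\lambda_v=0$ every control is optimal. If $v_M=0$, there is only one control and $t_\star$ is arbitrary.
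\end{remark}

\begin{remark}
When $\lambda_i>0$, the single-switch form does not require Assumption~\ref{ass:T}. Since $\sigma\le t$ in Lemma~\ref{lem:comparison}, rearrangement preserves the constraint on $[0,T]$ for any finite $T$, and the strict form of \eqref{eq:gain} still applies.
\end{remark}

\section{The infinite horizon problem}\label{sec:infinite}

The next theorem contains \cite[Theorem 5.7]{DFG}. For $\lambda_i>0$, that result provides one optimal control of bang-bang form, whereas here the form is obtained for all of them.

\begin{theorem}\label{thm:infinite}
Assume \eqref{eq:data} and $(s_0,i_0)\in B$. Then $\cP^\infty$ has an optimal control with finite cost, and every optimal control satisfies $v\equiv u_{t_\star}$ for some $t_\star\in[t_A,\infty]$. Moreover,
\begin{enumerate}[leftmargin=*]
\item if $\lambda_i=0$, then $t_\star=t_A\le\bar t$, so the optimal control is unique and has the feedback representation \eqref{eq:feedback};
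\item $t_\star=\infty$ exactly when $\lambda_v=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first check that the comparison remains strict at infinity. In the setting of Lemma~\ref{lem:comparison}, the inequality $i'\ge-\gamma i$ gives $i^v(\xi)\ge i^v(\sigma)e^{-\gamma(\xi-\sigma)}$ for $\xi\ge\sigma$. Hence
\[
y^v(\infty)\ge y^v(\sigma)+\frac{i^v(\sigma)}{\gamma}\ge y^w(t)+\frac{\delta(t)}{\gamma}.
\]
Letting $t\to\infty$ and recalling that $y^v(\infty)\le1/\gamma$, we obtain
\begin{equation}\label{eq:infty}
y^w(\infty)<y^v(\infty)\qquad\text{whenever }V\le W\text{ and }v\not\equiv w.
\end{equation}

If $\lambda_v=0$, then \eqref{eq:infty} shows that the feasible control $u_\infty$ is the only optimal one, and its cost is at most $\lambda_i/\gamma$.

Let $\lambda_v>0$. A control $v$ has finite cost if and only if $\tau(v)<\infty$. If such a $v$ is feasible, then so is $u_{\tau(v)}$, by Proposition~\ref{prop:feasible}. By \eqref{eq:infty} we have $J^\infty(u_{\tau(v)})\le J^\infty(v)$, with strict inequality if $\lambda_i>0$ and $v\not\equiv u_{\tau(v)}$. The function
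\[
\tau\mapsto J^\infty(u_\tau)=\lambda_vv_M\tau+\lambda_i\sup_{t\ge0}y^{u_\tau}(t)
\]
is finite on $[t_A,\infty)$ and tends to $\infty$ with $\tau$. It is lower semicontinuous, being a supremum of continuous functions. It therefore attains its minimum, which gives an optimal control. If $\lambda_i>0$, the strict inequality shows that every optimal control equals its rearrangement. If $\lambda_i=0$, Proposition~\ref{prop:feasible} shows that $u_{t_A}$ is the only optimal control and gives \emph{(1)}. In both cases $t_\star<\infty$, which completes the proof of \emph{(2)}.
\end{proof}

\section{Conclusions}

For data satisfying \eqref{eq:data} and a viable initial state, the structure of optimal vaccination under an ICU constraint follows from one comparison lemma.
\begin{itemize}[leftmargin=*]
\item Rearranging a control preserves its vaccination cost and its feasibility, and strictly lowers the total cumulative prevalence unless the control is left unchanged.
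\item On a horizon $T>\bar t$, finite or infinite, the problem thus reduces to the choice of a switching time in $[t_A,T]$. This gives the structure theorems of \cite{DFG} without Pontryagin's principle, weak compactness or $\Gamma$-convergence.
\item When both cost coefficients are positive, the optimal control on such a horizon is unique if and only if $\tau\mapsto J^T(u_\tau)$ has a single minimum point on $[t_A,T]$. This question, discussed in \cite[Subsection 4.3]{DFG}, is not part of those theorems and is not addressed here.
\end{itemize}

\end{document}
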